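# Scenario Barrier Certificates under Temporally Dependent Noise: Sharp Sample Complexity for Piece-wise Constant Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite-horizon safety of piece-wise affine systems whose noise may be arbitrarily dependent over time, given $N$ independent samples of its one-step law. We show that the scenario barrier program of Mathiesen, Romao, Calvert, Abate and Laurenti remains valid in this setting, and we give barrier conditions that are exact for it. The main result concerns barriers that are constant on each of $\ell$ cells fixed before sampling. With a suitable buffer, a certificate of risk at most $\delta$ over $T$ steps is valid with confidence $1-\beta$ once $N\ge 2R$, where
$$R=\frac{T\ell}{\delta\,\ln(1+\ell/b)},\qquad b=\ln\frac2\beta .$$
This is sublinear in the number of decision variables, whereas the scenario bound is linear. For $\delta\le1/2$, $\beta\le1/4$ and $T\ge2\log_2\ell+6$, the order $R$ is optimal among tests that always accept when a safe invariant union of cells contains the initial set. The optimal constant tends to $(\ln2)^2$ as $\ell/b$ and $T/\ln\ell$ grow. The proof rests on a percolation inequality for network flows.

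## I. Introduction

Disturbances such as wind, road friction and sensor drift persist over time. Their one-step distribution can often be measured in separate trials, while their temporal structure changes with the route, the speed or the weather. Stochastic Barrier Functions (SBFs) [1], [2] bound the probability of leaving a safe set by a martingale argument, and the bound can fail completely when the noise is dependent.

Mathiesen et al. [3] synthesise SBFs from noise samples. They replace the expectation in the barrier condition by a tightened inequality, imposed at every sample, and present this as an inner approximation of the problem with independent noise. The inequality holds sample by sample, so its conservatism may be buying a stronger guarantee. This raises the question studied here: *what does the scenario barrier program certify when the noise is not independent over time, and how many samples does such a certificate need?*

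The program turns out to bound the risk under every noise process with the sampled one-step law. To find the sample size, we do not ask whether the computed barrier generalises to unseen noise values. We show instead that a dangerous noise process induces a flow through the cells of the partition, and that a small sample already contains a complete path of this flow. The contributions are:

- Barrier conditions that are exact under arbitrary temporal dependence, and the validity of the bound of [3] in that setting (Theorem 1 and Corollary 1).
- For piece-wise constant barriers on a fixed partition, a sample bound of order $\ell/\ln\ell$ in the number of cells (Theorem 2).
- A matching lower bound, with the sharp asymptotic constant, for one-sided tests and horizons long compared with $\ln\ell$ (Theorem 3). For $T\ge\ln^4\ell$ and fixed confidence, two-sided tests can save at most a polylogarithmic factor (Theorem 4).

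Section II recalls two known results and Section III states the problem. Section IV gives the exact barrier conditions. Section V contains the main results, which Section VI evaluates numerically. Section VII concludes, and the proofs are in Section VIII.

*Related works.* Data-driven SBFs have been built from sample averages [4] and from scenario programs [3], [5], [6]. These works assume independent noise, and the scenario sample bounds in [3], [5], [6] are linear in the number of barrier parameters. Piece-wise constant SBFs for known noise laws are studied in [7]. Scenario theory [8], including its a posteriori forms [9] and their recent sharp version [10], bounds the probability that the solution violates a new constraint. Remark 1 shows that no a priori bound on this probability can give our rate. Dependent noise has been treated through correlation bounds for linear systems [11] and through ambiguity sets for the conditional law given the past [12]. Here only the unconditional one-step law is constrained.

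Worst-case probabilities under fixed marginals are classical [13], [14], as is their connection with network optimisation in reliability theory [15]. Theorem 1 combines Kellerer's duality [13] with Willems' construction of storage functions [16]. Representing a flow by a random path is standard [17]. Rates of the form $\ell/\ln\ell$ are known for support-size estimation [18], [19], and Theorem 4 uses the moment-matching method of those papers. To our knowledge, the percolation inequality (Lemma 1) and Theorems 2–4 are new.

### A. Notation

A polyhedron is a finite intersection of open or closed half-spaces, so the cells of a partition can be taken disjoint. We write $\kappa=(\ln2)^2\approx0.4805$. An $s$–$t$ flow on a finite directed multigraph is a non-negative function on the edges that is conserved at every vertex other than $s,t$ and vanishes on edges entering $s$ or leaving $t$. Its value is the total flow leaving $s$. Vertices other than $s,t$ are called inner.

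## II. Preliminaries

### A. Scenario optimisation

**Proposition 1** ([8]). *Consider a convex program in $d$ variables with linear cost and one convex constraint for each of $N$ independent samples from a law $\mu$. Assume that, for every finite sample, the feasible set has non-empty interior and the optimum exists and is unique. Let $V$ be the $\mu$-probability that the optimum violates a new constraint. Then, for $\epsilon\in(0,1)$,*
$$\mathbb P\{V>\epsilon\}\le\sum_{i=0}^{d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.\tag{1}$$

The binomial law has a median at most $\lceil N\epsilon\rceil$. Hence the right-hand side is below $1/2$ only if $N\epsilon>d-1$.

### B. Duality for fixed marginals

**Proposition 2** ([13]). *Let $A\subseteq(\mathbb R^n)^T$ be Borel. The supremum of $\pi(A)$ over probability measures $\pi$ whose $T$ marginals all equal $\mu$ is the infimum of $\sum_k\int\phi_k\,d\mu$ over integrable Borel functions $\phi_k:\mathbb R^n\to(-\infty,\infty]$ with $\sum_{k=0}^{T-1}\phi_k(w_k)\ge\mathbf 1_A(w)$ everywhere.*

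## III. Problem statement

### A. Piece-wise affine systems with dependent noise

Consider
$$\mathbf x(k+1)=f(\mathbf x(k))+\eta(k),\qquad \mathbf x(0)\in X_0,\tag{2}$$
where $f:\mathbb R^n\to\mathbb R^n$ is known and piece-wise affine (PWA) with finitely many polyhedral pieces. The safe set $\mathcal S$ and the non-empty initial set $X_0\subseteq\mathcal S$ are finite unions of polyhedra, and $\mathcal U=\mathbb R^n\setminus\mathcal S$.

A joint law of $\mathbf x(0),\eta(0),\dots,\eta(T-1)$ is *admissible* for $\mu$ if $\mathbf x(0)\in X_0$ and every $\eta(k)$ has law $\mu$. Nothing else is assumed about it.

### B. Time-bounded risk

**Definition 1.** For a horizon $T\ge1$, the *risk* is
$$\rho(\mu,T)=\sup\ \mathbb P\{\mathbf x(k)\in\mathcal U\text{ for some }k\le T\},$$
where the supremum is over admissible laws.

Independent noise is admissible, so the safety probability considered in [3] is at least $1-\rho(\mu,T)$.

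The law $\mu$ is unknown. The goal is to bound $\rho(\mu,T)$ from a list $D$ of $N\ge1$ independent samples of $\mu$, taken for instance from separate trials. Independence is thus required of the data, but not of the noise met in operation.

## IV. Barrier functions for dependent noise

The usual SBF condition $\mathbb E[B(f(x)+\eta)]\le B(x)+c$ does not control the risk. Take $f(x)=x$, $X_0=\{0\}$, $\mathcal S=(-T,T)$ and $\mu$ uniform on $\{-1,1\}$. The barrier $B(x)=x^2/T^2$ bounds the failure probability by $1/T$ for independent noise. Noise that keeps its first value fails with probability one.

The remedy is to charge each increase of the barrier to the noise value that caused it.

**Theorem 1.** *The risk $\rho(\mu,T)$ equals the infimum of $\sum_{k=0}^{T-1}\int\phi_k\,d\mu$ over functions $B_0,\dots,B_T:\mathbb R^n\to[0,1]$ and Borel functions $\phi_0,\dots,\phi_{T-1}:\mathbb R^n\to[0,1]$ such that $B_0=0$ on $X_0$, every $B_k=1$ on $\mathcal U$, and*
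$$B_{k+1}(f(x)+w)\le B_k(x)+\phi_k(w)\quad\text{for all }x\in\mathcal S,\ w\in\mathbb R^n,\ k<T.\tag{3}$$

Now fix a polyhedral partition $P_1,\dots,P_\ell$ of $\mathbb R^n$, a bound $M\ge1$ and a buffer $\nu>0$, all before sampling. The scenario barrier program of [3] is
$$\begin{aligned}\min_{\gamma\ge0,\,c\ge0,\,B}\quad&\gamma+cT\\ \text{s.t.}\quad&0\le B\le M,\qquad B\le\gamma\text{ on }X_0,\qquad B\ge1\text{ on }\mathcal U,\\ &B(f(x)+w)+\nu\le B(x)+c\quad\text{for all }x\in\mathcal S,\ w\in D,\end{aligned}\tag{SBP}$$
where $B$ is affine on each cell. Every feasible point satisfies
$$\gamma<1\ \Longrightarrow\ c\ge\nu.\tag{4}$$
Indeed, suppose $c<\nu$ and apply one sample repeatedly from a point of $X_0$. Then $B$ stays below one and falls by at least $\nu-c$ at every step, which contradicts $B\ge0$.

The program corresponds to choosing indicator functions in Theorem 1.

**Corollary 1.** *Let (SBP) satisfy the assumptions of Proposition 1, let $\nu\ge\epsilon$, and let $\beta$ be the right-hand side of (1) with $d=(n+1)\ell+2$. With confidence $1-\beta$, the optimum satisfies $\rho(\mu,T)\le\gamma+cT$.*

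*Proof.* We may assume $\gamma+cT<1$. Let each $\phi_k$ be the indicator of the set of $w$ that violate the last constraint for some $x\in\mathcal S$, and let $B_k=\mathbf 1\{B>\gamma+ck\}$. These functions satisfy the conditions of Theorem 1. With confidence $1-\beta$ we get $\rho\le\epsilon T$, and $\epsilon T\le cT$ by (4). ∎

## V. Sample complexity of data-driven barrier design

Section V-A improves the sample bound for piece-wise constant barriers. Section V-B shows that the improvement is sharp.

### A. A sublinear sample bound

**Theorem 2.** *Fix $r\in(0,1)$ and set*
$$\beta=2\exp\left(-rN\nu\,\exp\Big(-\frac{\kappa\ell}{(1-r)N\nu}\Big)\right).\tag{5}$$
*For every $\mu$, with probability at least $1-\beta$, every feasible point of (SBP) with $B$ constant on each cell and $\gamma+cT<1$ satisfies*
$$\rho(\mu,T)\le\frac{\nu T}{1-\gamma-(c-\nu)T}\le\gamma+cT.\tag{6}$$
*In particular, a prescribed confidence $1-\beta$ is attained whenever*
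$$N\nu\ge\frac{2\ell}{\ln(1+\ell/b)},\qquad b=\ln\frac2\beta.\tag{7}$$

No uniqueness assumption is needed, and neither $M$ nor $n$ enters the bound. For the same barriers, Proposition 1 requires $N\nu>\ell+1$ whenever $\beta<1/2$.

The main tool is the following inequality.

**Lemma 1** (Percolation along a flow). *Let $F$ be an $s$–$t$ flow of value $\Lambda>0$ on a graph with at most $\ell$ inner vertices, with $\sum_eF(e)\le\Lambda T$. Open each edge $e$ independently with probability $1-e^{-F(e)}$. Let $H>T$ and $\lambda=\Lambda(1-T/H)$. For every $r\in(0,1)$, the probability that there is no open $s$–$t$ path with at most $H$ edges is at most*
$$\exp\left(-r\lambda\exp\Big(-\frac{\kappa\ell}{(1-r)\lambda}\Big)\right).$$

When $\lambda$ is of order $\ell/\ln\ell$, only a vanishing fraction of the paths of the flow may be open. One short open path is enough, however, to rule out a false certificate.

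**Remark 1.** At the sample size (7), the computed barrier need not generalise. Let $N\ge\ell\ge4$ and $\nu T<1$. There is a system on which, for every rule that selects an optimal piece-wise constant barrier, some law gives $\mathbb E V\ge(\ell-3)/(8N)$; see Section VIII-F. For fixed $\beta$, this exceeds the smallest buffer allowed by (7) by a factor of order $\ln\ell$. The safety bound (6) holds nonetheless.

### B. Lower bounds

**Definition 2.** A law $\mu$ is *harmless* if some union of cells $C$ satisfies $X_0\subseteq C\subseteq\mathcal S$ and $f(C)+w\subseteq C$ for $\mu$-almost every $w$. A *test* knows the system and the partition, reads $D$, and accepts or rejects, possibly at random. It is *sound* if it accepts with probability at most $\beta$ whenever $\rho(\mu,T)>\delta$. It is *one-sided* if it accepts with probability one whenever $\mu$ is harmless.

Harmless laws have zero risk. The *barrier test* solves (SBP) over piece-wise constant $B$ with $\nu=\delta/T$ and accepts if the value is at most $\delta$. It is one-sided, because $B=1-\mathbf 1_C$, $\gamma=0$, $c=\nu$ is almost surely feasible for a harmless law. The same holds if PWA barriers are allowed, so the lower bounds below also apply to the program of [3].

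Let $N^\star$ be the least $N$ for which every system (2), with every partition into at most $\ell$ cells, has a sound one-sided test.

**Theorem 3.** *Let $\ell\ge3$, $T\ge2\log_2\ell+6$, $0<\delta\le1/2$ and $0<\beta\le1/4$. Put $b=\ln(2/\beta)$ and $R=T\ell/(\delta\ln(1+\ell/b))$. Then*
$$R/50\le N^\star\le\lceil2R\rceil .$$
*If moreover $\ell/b\to\infty$ and $T/\ln\ell\to\infty$, then*
$$N^\star=\big((\ln2)^2+o(1)\big)\,R .$$
*The upper bounds are attained by the barrier test. The lower bounds hold already for scalar systems and stationary noise.*

Allowing a test to reject harmless laws occasionally cannot remove the nearly linear dependence on $\ell$.

**Theorem 4.** *There are absolute constants $c_0>0$ and $\ell_0$ such that the following holds for $\ell\ge\ell_0$, $T\ge\ln^4\ell$ and $\delta,\beta\in(0,1/4]$. On some scalar system with at most $\ell$ cells, every sound test that accepts each harmless law with probability at least $3/4$ needs*
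$$N\ge c_0\,\frac{T\ell}{\delta\,\ln^{5/2}\ell}.$$

Both lower bounds use temporal dependence. Neither is claimed for noise that is known to be independent.

## VI. Numerical comparison

The table compares the product $N\nu$ required for piece-wise constant barriers at $\beta=10^{-9}$, the confidence level used in [3]. The entries come from evaluating the bounds; no simulations were run. The first row corresponds to the largest partition in [3].

| $\ell$ | Necessary for (1) | Sufficient by (5) | $r$ used |
|---|---|---|---|
| $126$ | $>127$ | $120$ | $0.50$ |
| $10^3$ | $>1\,001$ | $400$ | $0.35$ |
| $10^4$ | $>10\,001$ | $2\,050$ | $0.25$ |
| $10^6$ | $>1\,000\,001$ | $90\,000$ | $0.15$ |

The second column ignores the cost of high confidence and so understates what (1) requires. The program is the same in both columns, and its linear programming form in [3] has size linear in $N$.

## VII. Conclusions

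The scenario barrier program certifies safety against every noise process with the sampled one-step law. For piece-wise constant barriers it does so with fewer samples than are needed for the barrier to generalise. In the regime of Theorem 3 it is an optimal one-sided test, including the leading constant.

Two gaps remain. For general PWA barriers, the upper bound from Corollary 1 and our lower bound differ by a factor of order $n\ln\ell$ at fixed confidence. For two-sided tests, Theorems 3 and 4 leave a factor of order $\ln^{3/2}\ell$.

## VIII. Technical proofs

### A. Proof for Theorem 1

Suppose the conditions hold and a trajectory first enters $\mathcal U$ at time $m\le T$. Summing (3) gives $1\le\sum_{k<m}\phi_k(\eta(k))$. The indicator of failure is therefore at most $\sum_{k<T}\phi_k(\eta(k))$, whose expectation is $\sum_k\int\phi_k\,d\mu$ under every admissible law.

Conversely, let $A$ be the set of noise sequences of length $T$ that drive some point of $X_0$ into $\mathcal U$ within $T$ steps. It is the projection of a finite union of polyhedra. Hence it is Borel, and a failing initial state can be chosen as a semi-algebraic, thus Borel, function of the sequence. It follows that $\rho(\mu,T)=\sup_\pi\pi(A)$.

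Take functions $\phi_k$ as in Proposition 2. Their infima are finite and have a non-negative sum. By moving constants into $\phi_0$ and then truncating at one, we can ensure $0\le\phi_k\le1$ for all $k$ and $\inf\phi_k=0$ for $k\ge1$. This preserves feasibility and does not increase the cost. Define
$$B_k(x)=\min\Big\{1,\ \inf\sum_{j<k}\phi_j(w_j)\Big\},$$
where the infimum is over sequences that lead from a point of $X_0$ to $x$ in exactly $k$ steps, and $\inf\emptyset=\infty$.

Then $B_0=1-\mathbf 1_{X_0}$, and (3) follows by appending $w$ to a sequence. If a sequence of length $k\ge1$ leads into $\mathcal U$, all its continuations lie in $A$. The later $\phi_j$ have infimum zero, so $\sum_{j<k}\phi_j(w_j)\ge1$. Hence $B_k=1$ on $\mathcal U$. ∎

### B. Proof for Lemma 1

Cancelling flow around cycles preserves the value and only lowers $\sum_eF(e)$ and the opening probabilities. We may therefore assume that the graph is acyclic and that every edge and vertex carries positive flow. Order the vertices topologically, with $s$ first and $t$ last. Let $\sigma_v$ be the flow through $v$, so that $\sigma_s=\Lambda$. Let $\operatorname{dist}(v)$ be the length of a shortest open path from $s$ to $v$, possibly $\infty$.

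*Step 1: a random path.* Let $\Gamma$ start at $s$ and leave each vertex $v\ne t$ along the edge $e$ with probability $F(e)/\sigma_v$. By induction along the order, $\mathbb P\{e\in\Gamma\}=F(e)/\Lambda$ and $\mathbb P\{v\in\Gamma\}=\sigma_v/\Lambda$. The length $|\Gamma|$ therefore has mean at most $T$, and Markov's inequality gives
$$q:=\mathbb P\{|\Gamma|\le H\}\ge1-T/H .$$

Put $\alpha_v=1-e^{-(1-r)\sigma_v}$ for inner $v$, and $\alpha_s=\alpha_t=1$. Define, backwards along the order,
$$h_t(k)=\mathbf 1\{k\le H\},\qquad h_v(k)=\sum_{e=(v,u)}\frac{F(e)}{\sigma_v}\,\alpha_u\,h_u(k+1).$$
Each $h_v$ is non-increasing, takes values in $[0,1]$ and vanishes at $\infty$. Moreover,
$$h_s(0)=\mathbb E\Big[\mathbf 1\{|\Gamma|\le H\}\prod_{v\in\Gamma}\alpha_v\Big].$$

We use the inequality $\ln p\,\ln(1-p)\le\kappa$ on $(0,1)$. To verify it, note that the left side is symmetric about $1/2$ and that its derivative has the sign of $(1-p)\ln(1-p)-p\ln p$. This last function is concave on $[0,1/2]$ and vanishes at both ends, so it is non-negative there.

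Taking $p=e^{-(1-r)\sigma_v}$ gives $\sigma_v\ln(1/\alpha_v)\le\kappa/(1-r)$ for inner $v$. Jensen's inequality, conditionally on $|\Gamma|\le H$, now yields
$$h_s(0)\ge q\exp\Big(-\frac1q\sum_{v\text{ inner}}\frac{\sigma_v}{\Lambda}\ln\frac1{\alpha_v}\Big)\ge q\exp\Big(-\frac{\kappa\ell}{(1-r)q\Lambda}\Big).\tag{8}$$

*Step 2: a supermartingale.* For an initial segment $Y$ of the order with $s\in Y$ and $t\notin Y$, set
$$\Phi_Y=r\sum_{e=(v,u):\ v\in Y,\ u\notin Y}F(e)\,\alpha_u\,h_u(\operatorname{dist}(v)+1).$$
This depends only on the states of the edges with both ends in $Y$. Condition on those states, and suppose that the next vertex $u$ is inner. Every edge $e=(v,u)$ has $v\in Y$. For these edges put
$$G_e=r\sigma_u\,h_u(\operatorname{dist}(v)+1)\in[0,r\sigma_u].$$
Let $Z$ be the largest $G_e$ over the open edges entering $u$, with $Z=0$ if there are none. Since $h_u$ is non-increasing, $Z=r\sigma_uh_u(\operatorname{dist}(u))$. By the recursion for $h_u$,
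$$\Phi_{Y\cup\{u\}}-\Phi_Y=Z-\alpha_u\sum_{e=(v,u)}\frac{F(e)}{\sigma_u}G_e.\tag{9}$$

The weights $F(e)/\sigma_u$ sum to one, so Hölder's inequality gives
$$\begin{aligned}\mathbb E\,e^{-Z}&=\int_0^\infty e^{-y}\prod_e\Big(e^{-\sigma_u\mathbf 1\{G_e>y\}}\Big)^{F(e)/\sigma_u}dy\\&\le\prod_e\Big(e^{-G_e}+e^{-\sigma_u}\big(1-e^{-G_e}\big)\Big)^{F(e)/\sigma_u}.\end{aligned}$$
For $0\le G\le r\sigma_u$, the bound $e^G-1\le Ge^G$ implies
$$e^{-G}\big(1+e^{-\sigma_u}(e^G-1)\big)\le\exp\big(-G+Ge^{G-\sigma_u}\big)\le e^{-\alpha_uG}.$$
Together with (9), this shows that $e^{-\Phi_Y}$ is a supermartingale as $Y$ grows.

*Step 3: conclusion.* Initially $\Phi_{\{s\}}=r\Lambda h_s(0)$. When $Y$ contains every vertex except $t$, the conditional probability of $\operatorname{dist}(t)>H$ is exactly $e^{-\Phi_Y/r}$, which is at most $e^{-\Phi_Y}$. Therefore
$$\mathbb P\{\operatorname{dist}(t)>H\}\le e^{-r\Lambda h_s(0)}.$$
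The lemma follows from (8) and $q\Lambda\ge\lambda$, since $z\mapsto z\exp(-\kappa\ell/((1-r)z))$ is increasing. ∎

### C. Proof for Theorem 2

Following [3], let
$$Q_{ij}(w)=\{x\in P_i\cap\mathcal S:\ f(x)+w\in P_j\}.$$
Let $I_0$ and $I_{\mathcal U}$ index the cells that meet $X_0$ and $\mathcal U$, respectively. Draw an edge $i\to j$ if $Q_{ij}(w)\ne\emptyset$ for some $w\in D$. Let $\tau$ be the length of a shortest path from $I_0$ to $I_{\mathcal U}$ in this graph, possibly $\infty$. We first prove
$$\mathbb P\{\tau>T\text{ and }\rho(\mu,T)(1-T/\tau)>\nu T\}\le\beta.\tag{10}$$

The event is empty if $I_0$ meets $I_{\mathcal U}$ or if $\rho\le\nu T$. Otherwise, fix an admissible law with failure probability $p>\nu T$ and define $H$ by $1-T/H=\nu T/p$. It suffices to show that $\mathbb P\{\tau>H\}\le\beta$, because these events increase to the event in (10) as $p$ increases to $\rho$.

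*Step 1: from the noise process to a flow.* Merge $I_0$ into a vertex $s$ and $I_{\mathcal U}$ into a vertex $t$, keeping parallel edges distinct. Let $i_k$ be the cell of $\mathbf x(k)$. On a failing trajectory, let $k_1\le T$ be the first time with $i_k\in I_{\mathcal U}$, and let $k_0$ be the last earlier time with $i_k\in I_0$. Call the steps $k_0\le k<k_1$ active. They form an $s$–$t$ walk, and $\mathbf x(k)\in\mathcal S$ at each of them. Trajectories that do not fail have no active steps.

For each pair of cells $e$, define the measure
$$\mu_e(A)=\frac1T\sum_{k<T}\mathbb P\{k\text{ is active},\ (i_k,i_{k+1})=e,\ \eta(k)\in A\}.$$
Every $\eta(k)$ has law $\mu$, so $\sum_e\mu_e\le\mu$. Also, $\mu_e$ is carried by $\{w:Q_e(w)\neq\emptyset\}$. The function $F(e)=N\mu_e(\mathbb R^n)$ is $N/T$ times the expected number of active traversals of $e$. It is therefore a flow of value $\Lambda=Np/T$, with $\sum_eF(e)\le\Lambda T$ and $\Lambda(1-T/H)=N\nu$.

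*Step 2: from the samples to independent edges.* Suppose first that the number of samples is an independent Poisson variable $N'$ of mean $N$. Independently for each sample $w$, assign at most one mark, choosing $e$ with probability $(d\mu_e/d\mu)(w)$. The numbers of samples with the different marks are independent Poisson variables of means $F(e)$. Almost surely, a sample with mark $e$ has $Q_e(w)\ne\emptyset$.

Declare $e$ open if it occurs as a mark. Lemma 1 then bounds the probability of $\tau>H$ by $\beta/2$. Removing samples can only increase $\tau$. Moreover $\mathbb P\{N'\le N\}\ge1/2$, since an integer Poisson mean is also a median [20]. With exactly $N$ samples the probability is thus at most $\beta$, which proves (10).

*Step 3: from the graph to the barrier.* Take a feasible piece-wise constant point with $\gamma+cT<1$ and put $a=\gamma+(c-\nu)T$. By (4), $c\ge\nu$ and $0\le a<1$.

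Along each edge of the sampled graph, $B$ increases by at most $c-\nu$. If $\tau<\infty$, then $1\le\gamma+(c-\nu)\tau$. This forces $\tau>T$, and multiplying by $T/\tau$ gives $T/\tau\le a$. Both conclusions also hold if $\tau=\infty$.

Outside the event in (10) we obtain $\rho(1-a)\le\nu T$, which is the first inequality in (6). The second is equivalent to $a(1-\gamma-cT)\ge0$.

Finally, take $r=1/2$ and $y=\ln(1+\ell/b)$. Since $2\kappa<1$, condition (7) gives
$$\frac{N\nu}2\exp\Big(-\frac{2\kappa\ell}{N\nu}\Big)\ge\frac\ell y\,e^{-y/2}=b\,\frac{\sinh(y/2)}{y/2}\ge b .$$
The right-hand side of (5) is then at most the prescribed $\beta$. ∎

### D. Proof for Theorem 3

**Lemma 2.** *Let $W\ge1$ and $L\ge2$ be integers, or let $W=L=1$. There are a scalar system with $W(L-1)+3$ cells and $WL$ distinct non-zero noise values, called letters and grouped into $W$ chains of $L$ letters, with the following properties.*

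1. *A law supported on $0$ and the letters is harmless if it omits at least one letter of every chain.*
2. *Let $T\ge2L$, $T'=T-L+1$ and $0<\theta\le1/(WT')$. Let $\mu_\theta$ give mass $\theta$ to each letter and the remaining mass to $0$. Some stationary noise process with marginal $\mu_\theta$ fails within $T$ steps with probability at least $\theta WT'$.*

*Proof.* Let $m=W(L-1)$. On the vertices $0,\dots,m+1$, form $W$ internally disjoint paths of $L$ edges from $0$ to $m+1$. Represent each vertex $j\ge1$ by the cell $[j-\frac12,j+\frac12)$, and vertex $0$ by the two remaining half-lines. Set $f=-(m+2)j$ on the cells of vertex $j$, and take $X_0=\{0\}$ and $\mathcal U=[m+\frac34,m+\frac54]$.

The letter of the edge $(i,j)$ is $(m+2)i+j$. Applied at vertex $i'$, it produces the state $(m+2)(i-i')+j$. Thus it sends vertex $i$ to $j$ and every other vertex to $0$. The noise value $0$ sends every vertex to $0$. Property 1 follows by taking for $C$ the cells of the vertices reachable from $0$.

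For property 2, draw $U$ uniformly from $\{0,\dots,T'-1\}$. At each time in $U+T'\mathbb Z$, independently with probability $\theta WT'$, start a burst that plays the letters of a uniformly chosen chain in order. At all other times let the noise be $0$. Bursts do not overlap, and the process is stationary with marginal $\mu_\theta$. No first letter of a chain occurs at times $0,\dots,U-1$, so the system is at vertex $0$ at time $U$. A burst at that time reaches $\mathcal U$ at time $U+L\le T$. ∎

*Upper bounds.* By Theorem 2, the barrier test is sound for $N\ge2R$. For the asymptotic bound, fix $r$ and suppose that
$$N\nu\ge\frac{\kappa\ell}{(1-r)^2\ln(\ell/b)}.$$
The magnitude of the outer exponent in (5) is then at least
$$b\cdot\frac{r\kappa\,(\ell/b)^r}{(1-r)^2\ln(\ell/b)},$$
which exceeds $b$ for large $\ell/b$. Letting $r\to0$ gives $\limsup N^\star/R\le\kappa$.

*Lower bounds.* Use Lemma 2 with $\theta=\delta/(W(T-L))$. Then $\delta<\theta WT'\le1$, so $\rho(\mu_\theta,T)>\delta$.

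Call $D$ *incomplete* if it misses a letter of every chain. The empirical law of an incomplete list is harmless and generates that list with positive probability. A one-sided test must therefore accept every incomplete list. Soundness forces
$$\mu_\theta^N\{D\text{ is incomplete}\}\le\beta.\tag{11}$$
Note that $2<b\le2\ln(1/\beta)$.

If $\ell\le16b$, take $W=L=1$. Then (11) gives $e^{-2\theta N}\le(1-\theta)^N\le\beta$, so $N\ge Tb/(8\delta)$. As $z/\ln(1+z)$ is increasing, $R\le(16/\ln17)\,Tb/\delta\le6Tb/\delta$. Hence $N\ge R/48$.

If $\ell>16b$, take
$$L=\lceil\log_2(\ell/b)\rceil+3,\qquad W=\Big\lfloor\frac{\ell-3}{L-1}\Big\rfloor,\qquad\bar N=\frac{\ln2}\theta=\frac{W(T-L)\ln2}{\delta}.$$
Here $\ell>32$ and $L\le\log_2\ell+3$. Consequently $T\ge2L$ and $\bar N\ge WL\ge\ell/2\ge8b$.

In a sample of Poisson size with mean $\bar N$, the letters appear independently, each with probability $1/2$. Such a sample is incomplete with probability
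$$(1-2^{-L})^W\ge\exp(-2^{1-L}W)\ge e^{-b/4}\ge\sqrt\beta\ge2\beta .$$
By the Chernoff bound, its size is below $\bar N-\sqrt{2b\bar N}$ with probability at most $e^{-b}=\beta/2$. Sublists of incomplete lists are incomplete, so (11) fails for every $N\le\bar N-\sqrt{2b\bar N}$. Thus
$$N^\star\ge\bar N-\sqrt{2b\bar N}\ge\bar N/2 .$$
Using $W\ge\ell/(2L)$, $T-L\ge T/2$ and $L\le2\log_2(\ell/b)$, we get $N^\star\ge\kappa R/16\ge R/50$.

In the asymptotic regime, $L\sim\log_2(\ell/b)$, $W\sim\ell/L$, $T-L\sim T$ and $b/\bar N\to0$. Hence $\bar N\sim\kappa R$ and $\liminf N^\star/R\ge\kappa$. ∎

### E. Proof for Theorem 4

Use Lemma 2 with
$$K=\lceil2\ln\ell\rceil,\quad L=\lceil2\sqrt K\ln\ell\rceil,\quad W=\Big\lfloor\frac{\ell-3}L\Big\rfloor,\quad\theta=\frac{2\delta}{W(T-L)}.$$
For large $\ell$ we have $T\ge2L$, $\theta WT'\le1$ and $\theta K^2WL\le1$.

Given weights $y_e\in[0,K^2]$, let $m_y$ put mass $1$ at $0$ and mass $\theta y_e$ at the letter $e$. Its total mass lies in $[1,2]$. Let $\mu_y$ be its normalisation. If all $y_e\ge1$, then $\mu_y=\frac12\mu_\theta+\frac12\mu'$ for some law $\mu'$. An equal mixture of the process of Lemma 2 and independent noise of law $\mu'$ then shows that $\rho(\mu_y,T)\ge\theta WT'/2>\delta$.

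Let $J+K$ be binomial with parameters $2K$ and $1/2$. Under the *even prior*, the $y_e$ are independent copies of $J^2$ conditioned on $J$ being even. The *odd prior* is defined likewise.

Under the odd prior, all $y_e\ge1$, so the risk exceeds $\delta$. Under the even prior,
$$\mathbb P\{y_e=0\}=2\binom{2K}K4^{-K}\ge K^{-1/2},$$
so $\mu_y$ is harmless with probability at least $1-We^{-L/\sqrt K}\ge1-1/\ell$. The moments of $y_e$ of order below $K$ agree under the two priors, because $\sum_j(-1)^j\binom{2K}{K+j}g(j)=0$ for every polynomial $g$ of degree below $2K$.

Suppose a test as in the theorem uses at most $N=\lfloor1/(40K\theta)\rfloor$ samples. Observe a Poisson process of intensity $2Nm_y$. The count at $0$ has the same law under both priors. The count at a letter is Poisson with mean $2N\theta y_e\le K/20$. Expanding $e^{-z}z^k/k!$ in powers of $z$ and cancelling the matched moments bounds the total variation distance between its two laws by
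$$\sum_{i\ge K}\frac{(K/10)^i}{i!}\le\sum_{i\ge K}(e/10)^i\le2e^{-K}.$$
The counts are independent under each prior, so the two laws of the whole observation are within $2WLe^{-K}\le2/\ell$.

As $\ell\to\infty$, the process has at least $N$ points with probability $1-o(1)$. Given $y$ and this event, $N$ of its points, taken in random order, are independent samples of $\mu_y$. Run the test on them, and reject if there are too few points. This accepts with probability at least $3/4-o(1)$ under the even prior and at most $1/4$ under the odd prior, which contradicts the total variation bound for large $\ell$. Since $N$ is of order $T\ell/(\delta\ln^{5/2}\ell)$, the theorem follows. ∎

### F. Proof for Remark 1

Use Lemma 2 with $L=2$ and $W=\ell-3$. In each chain choose one letter by a fair coin and give it mass $1/N$. Put the remaining mass at $0$. This law is harmless, so by (4) every optimum has $\gamma=0$ and $c=\nu$.

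Each chosen letter is missing from $D$ with probability $(1-1/N)^N\ge1/4$. Given $D$, the coins of the missing letters are still fair. If $B>0$ on the inner cell of a chain, its first letter violates the constraint. If $B=0$ there, its second letter does. Averaging over the coins gives $\mathbb EV\ge W/(8N)$, so this bound holds for at least one of the laws. ∎
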